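\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\def\ex{\mbox{\rm E\,}}
\def\mse{\mbox{\rm MSE}}
\def\G{{\cal G}}
\def\eps{\epsilon}

\begin{document}

\title{The Exact Uniform Risk of Estimating a\\ Structural Distribution Function by Grouping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ multinomial trials with a number of cells of order $n$. The cell probabilities are
generated by a monotone density that is at most $B$ and whose slope is at least $1/\tau$ in absolute
value. Over this class, when it is not degenerate, the minimax risk for the structural distribution
function in uniform distance is shown to be asymptotic to $\psi_n=(B\tau^2\log n/(3n))^{1/3}$.
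The exact asymptotic maximal risk of the estimator based on $m$ groups of equal size is derived for
$m\to\infty$, $m/n\to0$. The best $m$ is of order $n^{1/3}(\log n)^{2/3}$. It gives the risk
$\gamma\psi_n$, with an explicit universal constant $1.05<\gamma<1.27$.
So no number of equal disjoint groups attains the minimax risk. Overlapping groups do attain it.
\end{abstract}

\section{Introduction and results}

Suppose that the $n$ words of a text are drawn independently from a vocabulary of $M$ words, with
probabilities $p_{1,M},\dots,p_{M,M}$. The word counts $\nu_{1,M},\dots,\nu_{M,M}$ then form a
multinomial vector. One speaks of a {\em large number of rare events} if
\begin{equation}\label{cond}
n\to\infty,\qquad n/M\to\lambda\in(0,\infty).
\end{equation}
A typical word is now seen only a few times, and interest shifts from the separate probabilities to the
empirical distribution function $F_M$ of the numbers $Mp_{j,M}$. As in van Es and Kolios (2002), we
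let the probabilities be generated by a density $g$ on $[0,1]$,
\begin{equation}\label{probs}
p_{j,M}=\int_{(j-1)/M}^{j/M}g(t)\,dt,\qquad j=1,\dots,M .
\end{equation}

\begin{defn}
The limiting structural distribution function of $g$ is
\[
F(x)=\int_0^1 I_{[g(t)\le x]}\,dt .
\]
For fixed constants $\tau>1/2$ and $B>1+1/(2\tau)$, the class $\G$ consists of the continuously
differentiable probability densities $g$ on $[0,1]$ with $g\le B$ and $|g'|\ge1/\tau$.
\end{defn}

For other values of $\tau$ and $B$ the class would be empty, or would contain only one linear density
and its reflection. Every $g\in\G$ is monotone, its $F$ is Lipschitz with constant $\tau$, and
$|F_M-F|\le1/M$.

Let $M=km$, and merge the cells into $m$ groups of $k$ consecutive cells. If $\bar\nu_j$ is the total
count of group $j$, the {\em grouping estimator} is
\begin{equation}\label{groupest}
\hat F_m(x)=\frac1m\sum_{j=1}^m I_{[\frac mn\bar\nu_j\le x]} .
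\end{equation}
Its law depends only on $n$, $m$ and $g$, so its risk is defined for every positive integer $m$.

Consistency of grouping was proved by Klaassen and Mnatsakanov (2000). For densities of the type in
$\G$, van Es and Kolios (2002) bounded the mean squared error (MSE) of $\hat F_m(x)$ by a multiple of
$\tau^{4/3}(m/n)^{2/3}+1/m$. Their bound is smallest for $m$ of order $n^{2/5}$, where it is of order
$n^{-2/5}$. The choice of the group sizes is listed as an open problem by van Es, Klaassen and
Mnatsakanov (2003). We determine how small the error of (\ref{groupest}) can be made, which $m$ achieves
this, and how much can still be gained by any other estimator.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\asymp b_n$ if the ratio
stays between two positive constants. The first theorem replaces the bounds of van Es and Kolios by
equivalents.

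\begin{thm}\label{thm:1}
Let $m\to\infty$ and $m/n\to0$. Then
\[
\sup_{g\in\G}\sup_x\mse(\hat F_m(x))\sim
\begin{cases}
1/m^2&\mbox{if }m\ll n^{1/3},\\[1mm]
B\tau^2m/(2\pi n)&\mbox{if }m\gg n^{1/3}.
\end{cases}
\]
If $m\asymp n^{1/3}$ the left hand side is of exact order $n^{-2/3}$.
\end{thm}

Our main results concern the estimation of $F$ as a whole. For an estimator $\hat F$ based on the cell
counts, define the {\em maximal uniform risk}
\[
R_n(\hat F)=\sup_{g\in\G}\big(\ex\|\hat F-F\|^2\big)^{1/2},\qquad
\|\hat F-F\|=\sup_x|\hat F(x)-F(x)| .
\]
Its square dominates the mean squared error at every point. Put
\begin{equation}\label{psi}
\ell_n=\frac13\log n,\qquad \psi_n=\Big(\frac{B\tau^2\ell_n}{n}\Big)^{1/3}.
\end{equation}

We also need an estimator with {\em overlapping groups}. Let $m_0=\lceil n^{1/3}\rceil$, and identify
cell $i$ with the interval $((i-1)/M,i/M]$. Let $W_j$ be the union of the cells that meet
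$(j/m_0-\psi_n,\,j/m_0+\psi_n)$, let $|W_j|$ be its length and $\nu(W_j)$ its total count. Define
\begin{equation}\label{overlap}
\bar F_n(x)=\frac1{m_0}\sum_{j=1}^{m_0}I_{[\nu(W_j)/(n|W_j|)\le x]} .
\end{equation}
This is a version, with the uniform kernel, of the kernel type estimator of van Es, Klaassen and
Mnatsakanov (2003).

\begin{thm}\label{thm:2}
Let (\ref{cond}) hold. Then, with the infimum taken over all estimators,
\[
\inf_{\hat F}R_n(\hat F)\sim\psi_n\qquad\mbox{and}\qquad R_n(\bar F_n)\sim\psi_n .
\]
\end{thm}

The risk of the grouping estimator is described by two functions. With $\bar\Phi=1-\Phi$ the standard
normal tail, they are
\begin{equation}\label{JL}
J(y)=\frac12\sum_{i=1}^{\lfloor y\rfloor}\Big(y-i+\frac12\Big)^2,\qquad
\Lambda(\theta)=\int_0^\infty\log\big(1+(e^\theta-1)\bar\Phi(v)\big)\,dv .
\end{equation}
Write $J^{-1}(u)=\inf\{y\ge0:J(y)>u\}$.

\begin{thm}\label{thm:3}
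Let $m\to\infty$ and $m/n\to0$, and put $a_n=m\psi_n$.
\begin{enumerate}
\item[(i)] If $a_n/\ell_n\to0$ then $R_n(\hat F_m)\sim J^{-1}(a_n^3)/m$. In particular the risk is
asymptotic to $1/m$ if $a_n\to0$, and to $6^{1/3}\psi_n$ if $1\ll a_n\ll\ell_n$.
\item[(ii)] If $a_n/\ell_n\to c\in(0,\infty)$ then $R_n(\hat F_m)\sim A(c)\,\psi_n$, where
\[
A(c)=\inf_{\theta>0}\frac{c^{-1}+c^{1/2}\Lambda(\theta)}{\theta}.
\]
\item[(iii)] If $a_n/\ell_n\to\infty$ then $R_n(\hat F_m)\sim\tau\,(Bm/(2\pi n))^{1/2}$.
\end{enumerate}
\end{thm}

So the risk has a plateau at $6^{1/3}\psi_n\approx1.82\,\psi_n$ throughout the range
\[
(n/\log n)^{1/3}\ll m\ll n^{1/3}(\log n)^{2/3}.
\]
This range contains the order $n^{1/3}$ that is best for the mean squared error. The plateau is not the
minimum, however. The risk drops below it just before it starts to grow.

\begin{thm}\label{thm:4}
Let
\begin{equation}\label{gamma}
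\gamma=\inf_{\theta>0}\ \frac3\theta\Big(\frac{\Lambda(\theta)}2\Big)^{2/3}.
\end{equation}
Then $1.05<\gamma<1.27$ and
\[
\inf_{m\ge1}R_n(\hat F_m)\sim\gamma\,\psi_n .
\]
The infimum in (\ref{gamma}) is attained, and for any minimizer $\theta^*$ the risk $\gamma\psi_n$ is
asymptotically achieved by
\begin{equation}\label{mopt}
m\sim\Big(\frac2{\Lambda(\theta^*)}\Big)^{2/3}\Big(\frac{n\log^2n}{9B\tau^2}\Big)^{1/3}.
\end{equation}
Every sequence $m$ that achieves it satisfies $m\asymp n^{1/3}(\log n)^{2/3}$.
\end{thm}

A numerical evaluation of $\Lambda$, on which no proof depends, gives $\theta^*\approx1.8$ and
$\gamma\approx1.24$. Theorems \ref{thm:2} and \ref{thm:4} show that the best equal grouping always loses
the factor $\gamma$, whatever the values of $B$ and $\tau$, and that no estimator gains more than this
factor over it.

We indicate where the constants come from; the proofs are in Section \ref{proofs}. Take $g$ increasing
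and $t=F(x)$. Groups to the right of $t$ that fall below the level $x$ make $\hat F_m(x)$ too large.
Groups to the left that exceed $x$ make it too small. A steep rise of $g$ just before $t$ switches off
the second effect, and a density in $\G$ has room for about $e^{\ell_n}=n^{1/3}$ such rises. After
Poissonization, the uniform error is therefore determined by deviations of probability $e^{-\ell_n}$ of a
sum of independent indicators. For large groups the most likely deviation is that the nearest groups all
fall on the wrong side, which leads to $J$. If of the order $\ell_n$ groups lie within one standard
deviation of the level $x$, their errors partly average out, which leads to $\Lambda$. For still smaller
groups the mean of the sum dominates.

\begin{rem}
{\rm Exact minimax constants in uniform distance go back to Korostelev (1993) and Donoho (1994), and for
H\"older densities to Korostelev and Nussbaum (1999). D\"umbgen (2003) has sharp constants for confidence
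bands for monotone regression functions. These papers estimate the curve itself, whereas $F$ is
essentially its inverse. The lower bound in Theorem \ref{thm:2} uses Korostelev's device of many
independent two point problems. The estimator $\hat F_m$ is the inverse of a rearranged histogram. For
limit laws of rearranged estimators see Anevski and Foug\`eres (2019) and, for flat densities, Dette,
Kroll and Volgushev (2026).

Durot, Kulikov and Lopuha\"a (2012) showed, for a fixed smooth monotone density, that the uniform error of
the Grenander estimator away from the boundary, weighted by $|2gg'|^{-1/3}$, is asymptotic to
$(\log n/n)^{1/3}$. Where $g$ is near $B$ and $|g'|=1/\tau$, this corresponds to a horizontal error
$6^{1/3}\psi_n$. That is the plateau value, and both (\ref{overlap}) and the grouping (\ref{mopt}) have a
smaller constant.}
\end{rem}

\begin{rem}\label{divide}
{\rm If $m$ does not divide $M$, one can use (\ref{groupest}) with the cell limits $\lfloor jM/m\rfloor$.
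Under (\ref{cond}), and for $m=n^{1/3+o(1)}$, this changes $R_n(\hat F_m)$ by $o(\psi_n)$ only. So
(\ref{mopt}) is available for every $M$. This is proved in Section \ref{techproofs}.}
\end{rem}

\begin{rem}
{\rm The results are about maximal risks over $\G$. Each member of $\G$ has a bounded derivative, but the
class has no common bound on it, and the least favourable densities are close to staircases. The
estimator (\ref{overlap}) and the choice (\ref{mopt}) require the value of $B\tau^2$; the choice
$m\asymp n^{1/3}$ on the plateau does not. We do not know whether disjoint groups of unequal size can
improve on $\gamma$. Finally, the ordering of the cells expressed by (\ref{probs}) is assumed to be known.
Without it one faces a Poisson mixture problem with logarithmic rates, cf.\ Klaassen and Mnatsakanov
(2020).}
\end{rem}

\section{Proofs}\label{proofs}

We drop the index $n$ from $\ell_n$, $\psi_n$ and $a_n$. Note that $\psi=e^{-\ell+o(\ell)}$ and
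$1/\psi=o(e^\ell)$. Write
\[
T=\frac nm,\qquad z_j=m\int_{(j-1)/m}^{j/m}g(t)\,dt,\qquad
\sigma=\tau\Big(\frac BT\Big)^{1/2},\qquad K=m\sigma ,
\]
so that
\begin{equation}\label{K}
K^2=\frac{B\tau^2m^3}{n}=\frac{a^3}{\ell},\qquad \sigma=\psi\Big(\frac a\ell\Big)^{1/2}.
\end{equation}
The Poissonized estimator $\tilde F_m$ is obtained from (\ref{groupest}) by replacing the $\bar\nu_j$ by
independent Poisson$(Tz_j)$ variables $\bar\rho_j$.

The function $\Lambda$ is finite, convex and differentiable on the real line, with $\Lambda(0)=0$ and
\[
L_0:=\Lambda'(0)=\int_0^\infty\bar\Phi(v)\,dv=(2\pi)^{-1/2}.
\]
The function $J$ is nondecreasing and right continuous. It vanishes on $[0,1)$, and $J(1)=1/8$. Comparing
its terms one by one, and comparing the sum with an integral, gives
\begin{equation}\label{Jprop}
J(sy)\ge s^2J(y)\quad(s\ge1),\qquad J(y)\le y^3/6,\qquad J(y)\sim y^3/6\quad(y\to\infty).
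\end{equation}

It is convenient to admit densities with jumps. Put $D=B-1/\tau$ and $\bar u=1-1/(2\tau)$, so that
$0<\bar u<D$. Let $\G^*$ be the class of probability densities $g(t)=t/\tau+u(t)$ with $u$ nondecreasing
and $0\le u\le D$. It contains the increasing members of $\G$. The following two lemmas are proved in
Section \ref{techproofs}.

\begin{lem}\label{lem:closure}
For an estimator with values in $[0,1]$, the uniform risk and the mean squared errors at any $g\in\G^*$
are at most their suprema over $\G$.
\end{lem}

\begin{lem}\label{lem:pois}
For $n$ large, and for every set $E$ of count vectors that is increasing or decreasing in the
coordinatewise order, $P(\bar\nu\in E)\le3P(\bar\rho\in E)$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:1}}

We state one lemma for the upper bounds and one for the lower bounds, in a form that also serves for
Theorem \ref{thm:3}. Their proofs are in Section \ref{techproofs}.

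\begin{lem}\label{lem:upper}
For $n$ large, all $g\in\G$, all $x$ and all $y\ge0$,
\begin{equation}\label{upJ}
P\big(m|\hat F_m(x)-F(x)|\ge y\big)\le6\exp\big(1+3K-J(y)/K^2\big).
\end{equation}
If $K\to\infty$ and $T\to\infty$, then for fixed $\theta>0$, uniformly in $g$, $x$ and $y$,
\begin{equation}\label{upL}
P\big(m|\hat F_m(x)-F(x)|\ge y\big)\le\exp\big(-\theta y+K\Lambda(\theta)+o(K)\big).
\end{equation}
\end{lem}

\begin{lem}\label{lem:stairs}
Fix $0<\eps<1$. Let the integer $Q\ge1$ and the numbers $H>0$ and $\phi\in[0,1-\eps]$ depend on $n$, with
\[
QH\to0,\qquad mH\to\infty,\qquad TH^2\to\infty .
\]
For $n$ large there are $g\in\G^*$ and levels $x_1,\dots,x_Q$ such that
\begin{equation}\label{stairs}
m\big(\tilde F_m(x_b)-F(x_b)\big)\ge\phi+U_b-V_b,\qquad b=1,\dots,Q.
\end{equation}
Here the $U_b$ and $V_b$ are nonnegative integer valued random variables, $U_1,\dots,U_Q$ are independent,
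and uniformly in $b$ the following holds.
\begin{enumerate}
\item[(a)] $\ex V_b\le(1+2K)\exp(-\eps^2TH^2/(8B))$.
\item[(b)] For integers $0\le l<mH$ we have $P(U_b\ge l)\ge4^{-l}\exp(-S-\sqrt{2lS})$, where
$S=(1+o(1))J(l+\phi)/K^2$.
\item[(c)] If $K\to\infty$ then $K^{-1}\log\ex e^{\theta U_b}\to\Lambda(\theta)$ for every real $\theta$.
\end{enumerate}
\end{lem}

By (\ref{K}), the three cases of the theorem are $K\to0$, $K\to\infty$ and $K\asymp1$.

Suppose $K$ is bounded. Since $J(y)\ge y^2/8$ for $y\ge1$, integration of (\ref{upJ}) gives
\[
m^2\,\mse(\hat F_m(x))\le1+O(1)\int_1^\infty2y\,e^{-y^2/(8K^2)}\,dy=1+O(K^2).
\]
Suppose $K\to\infty$. Given $\eps>0$, choose $\theta>0$ with $\Lambda(\theta)<(1+\eps)L_0\theta$.
Integration of (\ref{upL}) over $y\ge(1+\eps)L_0K$ gives
\[
m^2\,\mse(\hat F_m(x))\le(1+\eps)^2L_0^2K^2+o(K^2).
\]
As $L_0^2K^2/m^2=B\tau^2m/(2\pi n)$, the upper bounds follow.

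For the lower bounds use Lemma \ref{lem:stairs} with $Q=1$, $H=\min(m,T)^{-1/3}$ and $\phi=1-\eps$. Then
$\ex V_1=o(1+K)$. If $K$ is bounded, $V_1=0$ with probability tending to one. If $K\to\infty$, then
$V_1/K\to0$ in probability, and $U_1/K\to L_0$ in probability by (c) and Chernoff's bound. The event
$\{\tilde F_m(x_1)-F(x_1)<y\}$ is increasing in the counts, so Lemma \ref{lem:pois} applies. We find that,
with probability tending to one,
\begin{equation}\label{single}
\hat F_m(x_1)-F(x_1)\ge
\begin{cases}
(1-\eps)/m&\mbox{if $K$ is bounded},\\
(1-\eps)L_0\sigma&\mbox{if $K\to\infty$}.
\end{cases}
\end{equation}
Lemma \ref{lem:closure} completes the proof.

\subsection{Proof of Theorem \ref{thm:2}}

We start with the risk of $\bar F_n$. Let $g\in\G$ be increasing; the decreasing case is symmetric. Write
$\hat w_j=\nu(W_j)/(n|W_j|)$. Its expectation $w_j$ is the average of $g$ over $W_j$. Fix $s>1$ and put
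\[
\Delta_j=\frac1\tau\Big(\frac{|W_j|}2+(s-1)\psi\Big).
\]
Suppose that $|\hat w_j-w_j|<\Delta_j$ for all $j$. Take any $x$ and let $t=F(x)$. Then
\begin{equation}\label{cone}
g(v)\ge x+\frac{v-t}\tau\quad(v>t),\qquad g(v)\le x-\frac{t-v}\tau\quad(v<t).
\end{equation}
If $j/m_0\ge t+s\psi+1/M$, the interval $W_j$ lies to the right of $t+(s-1)\psi$. Hence
$w_j\ge x+\Delta_j$ and $\hat w_j>x$. In the same way $\hat w_j<x$ if $j/m_0\le t-s\psi-1/M$. It follows
that
\begin{equation}\label{barbound}
\|\bar F_n-F\|\le s\psi+\frac1M+\frac1{m_0}=(s+o(1))\psi .
\end{equation}

Bernstein's inequality for the binomial variable $\nu(W_j)$ gives
\[
P(|\hat w_j-w_j|\ge\Delta_j)\le2\exp\Big(-\frac{n|W_j|\Delta_j^2}{2B+\Delta_j}\Big).
\]
If $|W_j|\ge2\psi$ then $\Delta_j\ge s\psi/\tau$, and the fraction is at least $(1-o(1))s^2\ell$ by
(\ref{psi}). There are only $O(m_0\psi)=O(\ell^{1/3})$ other indices. They have $|W_j|\ge\psi$ and
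$\Delta_j\ge s\psi/(2\tau)$, and the fraction is at least $(1-o(1))s^2\ell/8$. So (\ref{barbound}) fails
with probability at most
\[
e^{(1-s^2)\ell+o(\ell)}+e^{-s^2\ell/8+o(\ell)} .
\]
This tends to zero for every $s>1$, and it is $o(\psi^2)$ for $s=5$. Since $\|\bar F_n-F\|\le1$, we obtain
$R_n(\bar F_n)\le(1+o(1))\psi$.

We turn to the lower bound. We may restrict attention to estimators with values in $[0,1]$. Fix
$0<\eps<1/4$ and put $\delta=(1-\eps)\psi$ and $Q=\lceil e^{(1-\eps)\ell}\rceil$, so that $Q\delta\to0$.
Choose $\tau'<\tau$ and $B'<B$ so close to $\tau$ and $B$ that $\tau'>1/2$, $B'>1+1/(2\tau')$ and
\begin{equation}\label{choice}
(1-\eps)^3\,\frac{B\tau^2}{B'\tau'^2}<1-2\eps .
\end{equation}
Let $E_b=(1-2b\delta,\,1-2(b-1)\delta]$, with midpoint $c_b$, for $b=1,\dots,Q$. For
$\omega\in\{-1,0,1\}^Q$ define
\[
f_\omega(t)=B'-\frac{1-t}{\tau'}-\frac{(2b-\omega_b)\delta}{\tau'},\qquad t\in E_b .
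\]
On $[0,1-2Q\delta]$ put $f_\omega(t)=t/\tau'+u_0$, where $u_0$ is chosen such that $f_0$ has integral one.
Then $u_0\to1-1/(2\tau')$. So for $n$ large $f_\omega(t)-t/\tau'$ is nondecreasing and
$0\le f_\omega\le B'$. Moreover $\int f_\omega=1+O(Q\delta^2)=1+o(\psi)$. Hence the density
$g_\omega=f_\omega/\int f_\omega$ belongs to $\G^*$.

Let $x_b=f_0(c_b)$. On $E_b$ we have $f_\omega(t)=x_b+(t-c_b+\omega_b\delta)/\tau'$, so the set
$\{f_\omega\le x_b\}$ has length $c_b-\omega_b\delta$. The structural distribution function $F_\omega$ of
$g_\omega$ is Lipschitz with constant $\tau$. Therefore, uniformly in $b$ and $\omega$,
\begin{equation}\label{sep}
F_\omega(x_b)=c_b-\omega_b\delta+o(\psi).
\end{equation}

Let $\omega$ be uniform on $\{-1,1\}^Q$, and observe a Poisson process with intensity $n'f_\omega$, where
$n'=n+n^{3/4}$. With probability tending to one it has at least $n$ points. Any $n$ of them, selected at
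random, then form a sample from $g_\omega$. Apply a given estimator $\hat F$ to the cell counts of this
sample. Put $\hat\omega_b=1$ if $\hat F(x_b)<c_b$, and $\hat\omega_b=-1$ otherwise. By (\ref{sep}),
$\hat\omega\ne\omega$ implies $\|\hat F-F_\omega\|\ge\delta-o(\psi)$.

Let $P_-$, $P_0$ and $P_+$ be the laws of the process on $E_b$ for $\omega_b=-1,0,1$. Put $h=\delta/\tau'$.
Since $f_0\to B'$ uniformly on the $E_b$, the variable $\log(dP_\pm/dP_0)$ has under $P_0$ the mean
\[
n'\int_{E_b}\Big(f_0\log\Big(1\pm\frac h{f_0}\Big)\mp h\Big)=-(1+o(1))\frac{n\delta^3}{B'\tau'^2},
\]
and the variance $n'\int_{E_b}f_0\log^2(1\pm h/f_0)=O(\ell)$. By (\ref{choice}) and Chebyshev's
inequality, both likelihood ratios exceed $e^{-(1-2\eps)\ell}$ with $P_0$ probability at least $1/2$. So
the Bayes error for $\omega_b$ satisfies
\[
\frac12\int\min(dP_+,dP_-)\ge\frac14e^{-(1-2\eps)\ell}.
\]
The pairs consisting of $\omega_b$ and the process on $E_b$ are independent, and the rest of the process
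is independent of them. Hence for every rule
\[
P(\hat\omega=\omega)\le\Big(1-\frac14e^{-(1-2\eps)\ell}\Big)^Q\to0 .
\]
With Lemma \ref{lem:closure} this gives $R_n(\hat F)\ge(1-\eps-o(1))\psi$, uniformly in $\hat F$.

\subsection{Proof of Theorem \ref{thm:3}}

The two special cases in (i) follow from $J^{-1}(u)=1$ for $u\le1/8$ and from (\ref{Jprop}). In case (ii)
put $\beta=c^{-3/2}$, so that $\ell/K\to\beta$ by (\ref{K}). Define $L$ and $r$ in the three cases by
\[
\begin{array}{lll}
\mbox{(i)}&L=J^{-1}(a^3),&r=L/m,\\[1mm]
\mbox{(ii)}&L=\inf_{\theta>0}(\beta+\Lambda(\theta))/\theta,\quad&r=\sigma L,\\[1mm]
\mbox{(iii)}&L=L_0,&r=\sigma L .
\end{array}
\]
By (\ref{K}) the theorem asserts that $R_n(\hat F_m)\sim r$. In each case $\psi=O(r)$. In case (i) we have
$K=o(\ell)$ and $L\ge1$. There, right continuity and (\ref{Jprop}) also give
\begin{equation}\label{JLs}
J(sL)\ge s^2a^3,\qquad J(L/s)\le a^3/s^2\qquad(s>1).
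\end{equation}

We first prove the upper bound. We claim that for every fixed $s>1$, uniformly in $g$ and $x$,
\begin{equation}\label{claim}
P\big(|\hat F_m(x)-F(x)|\ge sr\big)\le e^{-s\ell+o(\ell)} .
\end{equation}
In case (i) this follows from (\ref{upJ}), (\ref{JLs}) and $K^2=a^3/\ell$. In case (ii) take $1<s'<s$, and
choose $\theta$ with $\beta+\Lambda(\theta)\le s'L\theta$. Then $\theta sL-\Lambda(\theta)\ge\beta s/s'$.
So (\ref{upL}) bounds the probability by $e^{-(s/s')\ell+o(\ell)}$, and $s'$ is arbitrarily close to one.
In case (iii) choose $\theta$ with $\Lambda(\theta)<sL_0\theta$ and use (\ref{upL}) and $K/\ell\to\infty$.

Fix $\eps>0$, and take a grid in $[0,B]$ that contains both endpoints and has mesh at most $\eps r/\tau$.
For $n$ large, $e^\ell$ points suffice. Both $\hat F_m$ and $F$ are monotone, they vanish for $x<0$,
$F(B)=1$, and $F$ is Lipschitz with constant $\tau$. Hence $\|\hat F_m-F\|$ exceeds the largest error on
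the grid by at most $\eps r$. By (\ref{claim}),
\[
P\big(\|\hat F_m-F\|>(s+\eps)r\big)\le e^{(1-s)\ell+o(\ell)} .
\]
This tends to zero for $s=1+\eps$, and it is $o(r^2)$ for $s=4$. So
$R_n(\hat F_m)\le(1+2\eps+o(1))r$.

We now prove the lower bound. In case (iii) it is contained in (\ref{single}). The same is true in case (i)
along a subsequence with $a\le1/2$, since then $L=1$ and $K\to0$. So we may assume $a>1/2$ and
$a=O(\ell)$, which implies $m=e^{\ell+o(\ell)}$ and $T=e^{2\ell+o(\ell)}$. Fix $0<\eps<1/5$ and apply
Lemma \ref{lem:stairs} with
\[
Q=\lceil e^{(1-2\eps)\ell}\rceil,\qquad H=e^{-(1-\eps)\ell}.
\]
Then $TH^2=e^{2\eps\ell+o(\ell)}$. By (a), all $V_b$ vanish with probability tending to one. It suffices to
find $\phi\in[0,1-\eps]$ and $y\ge(1-5\eps)mr$ such that, for $n$ large,
\begin{equation}\label{need}
\min_bP(\phi+U_b\ge y)\ge e^{-(1-3\eps)\ell}.
\end{equation}
Indeed, the $U_b$ are independent and $Qe^{-(1-3\eps)\ell}\to\infty$. So (\ref{stairs}) and (\ref{need})
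imply
\[
P\Big(\max_b\,(\tilde F_m(x_b)-F(x_b))<(1-5\eps)r\Big)\to0 .
\]
This event is increasing in the counts. By Lemma \ref{lem:pois} the same limit holds for $\hat F_m$, and
Lemma \ref{lem:closure} gives $R_n(\hat F_m)\ge(1-5\eps-o(1))r$.

In case (i) the interval $[(1-4\eps)L,(1-2\eps)L]$ has length at least $2\eps$. So it contains a point
$y=l+\phi$ with $l$ an integer and $0\le\phi\le1-\eps$. By (\ref{JLs}),
\[
J(y)/K^2\le(1-2\eps)^2\ell .
\]
Moreover $l\le L=O(a)=o(\ell)$, so that $l<mH$. Part (b) of Lemma \ref{lem:stairs} gives
$P(U_b\ge l)\ge\exp(-(1-2\eps)^2\ell-o(\ell))$. As $(1-2\eps)^2<1-3\eps$, this proves (\ref{need}).

In case (ii) take $\phi=0$ and $y=(1-5\eps)KL$. We use the G\"artner--Ellis theorem, Theorem 2.3.6 in Dembo
and Zeitouni (1998). If $K^{-1}\log\ex e^{\theta U}$ converges for all real $\theta$ to a finite
differentiable function $\Lambda$, it states that for every open set $O$
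\[
\liminf K^{-1}\log P(U/K\in O)\ge-\inf_{v\in O}\Lambda^*(v),\qquad
\Lambda^*(v)=\sup_\theta\,(\theta v-\Lambda(\theta)).
\]
By (c) it applies to $U_b$, with $b$ the minimizing index in (\ref{need}). Take $O=((1-5\eps)L,\infty)$ and
$v=\max((1-4\eps)L,L_0)\in O$. If $v=L_0$ then $\Lambda^*(v)=0$. Otherwise the supremum can be restricted
to $\theta>0$. For such $\theta$, since $\Lambda(\theta)\ge0$,
\[
\theta v-\Lambda(\theta)\le(1-4\eps)\big(\theta L-\Lambda(\theta)\big)\le(1-4\eps)\beta .
\]
Because $K\beta\sim\ell$, we get $P(U_b\ge y)\ge e^{-(1-4\eps)\ell-o(\ell)}$. This proves (\ref{need}) and
the theorem.

\subsection{Proof of Theorem \ref{thm:4}}

The facts about $\gamma$ are collected in the next lemma, which is proved in Section \ref{techproofs}.

\begin{lem}\label{lem:gamma}
The infimum in (\ref{gamma}) is attained, and $(3\pi/8)^{1/3}\le\gamma<1.27$.
\end{lem}

Note that $(3\pi/8)^{1/3}>1.05$. For fixed $\theta>0$, the minimum over $c>0$ of
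$c^{-1}+c^{1/2}\Lambda(\theta)$ is $3(\Lambda(\theta)/2)^{2/3}$, attained at
$c=(2/\Lambda(\theta))^{2/3}$. Hence $A(c)\ge\gamma$ for all $c$, with equality for
$c=(2/\Lambda(\theta^*))^{2/3}$. Since $\ell/\psi=(n\log^2n/(9B\tau^2))^{1/3}$, Theorem \ref{thm:3}(ii)
shows that (\ref{mopt}) has risk asymptotic to $\gamma\psi$.

Now let $m$ be an arbitrary sequence. For the density $g(t)=1+(t-1/2)/\tau$, the function $F$ increases
linearly from $0$ to $1$ on an interval of length $1/\tau$. The values of $\hat F_m$ are multiples of
$1/m$, and its jumps are at multiples of $m/n$. Therefore
\[
\|\hat F_m-F\|\ge\max\Big(\frac1{2m},\ \frac14\min\Big(\frac{\tau m}n,1\Big)\Big).
\]
So the risk stays away from zero along subsequences on which $m$ or $n/m$ is bounded. Any other
subsequence has a further subsequence to which one of the cases of Theorem \ref{thm:3} applies. In case (i),
(\ref{Jprop}) gives $J^{-1}(a^3)\ge6^{1/3}a$, so $\liminf R_n(\hat F_m)/\psi\ge6^{1/3}>\gamma$. In case
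(ii) the ratio tends to $A(c)\ge\gamma$. In case (iii) it tends to infinity. Hence
$\liminf R_n(\hat F_m)/\psi\ge\gamma$ for every sequence. The limit $\gamma$ is possible only if $a/\ell$
stays away from $0$ and $\infty$, that is, if $m\asymp n^{1/3}(\log n)^{2/3}$.

\section{Technical proofs}\label{techproofs}

\subsection{Proof of Lemma \ref{lem:closure}}

Let $g(t)=t/\tau+u(t)$ be in $\G^*$, and consider the Kantorovich polynomials
\[
u_k(t)=(k+1)\sum_{i=0}^k\binom ki t^i(1-t)^{k-i}\int_{i/(k+1)}^{(i+1)/(k+1)}u(v)\,dv .
\]
They are nondecreasing, take values in $[0,D]$, have the same integral as $u$, and converge to $u$ in
$L^1$; see Lorentz (1953). So $g_k(t)=t/\tau+u_k(t)$ belongs to $\G$. For fixed $n$ and $M$, the law of the
counts under $g_k$ converges to the law under $g$. The structural distribution functions converge weakly,
and hence uniformly because $F$ is continuous. The sample space is finite, so the risks converge.

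\subsection{Proof of Lemma \ref{lem:pois}}

This is a standard argument, cf.\ Chapter 5 of Mitzenmacher and Upfal (2005). Let $\bar\nu$ count the first
$n$ terms of a sequence of trials. Let $\bar\rho$ count the first $N$ terms, where $N$ is an independent
Poisson$(n)$ variable. If $E$ is increasing then $P(\bar\rho\in E)\ge P(N\ge n)P(\bar\nu\in E)$. If $E$ is
decreasing the same holds with $P(N\le n)$. Both factors tend to $1/2$.

\subsection{Proof of Lemma \ref{lem:upper}}

We need the tails of a Poisson$(Tz)$ variable $Y$. Say that $Y$ {\em errs at} $x$ if $Y/T\le x<z$ or
$z<x<Y/T$. For $v>0$, let $\pi_T(v)$ be the supremum of the probability of this event over all
$x,z\in[0,B]$ with $|z-x|\ge v(B/T)^{1/2}$. The function $\pi_T$ is nonincreasing, and
\begin{equation}\label{pi}
\pi_T(v)\le e^{-v^2/2},\qquad\limsup_{T\to\infty}\pi_T(v)\le\bar\Phi(v).
\end{equation}
The first inequality is Chernoff's bound $e^{-T\kappa(x,z)}$, where
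\begin{equation}\label{kappa}
\kappa(x,z)=z-x+x\log\frac xz=\int_z^x\frac{x-w}{w}\,dw\ge\frac{(z-x)^2}{2B}.
\end{equation}
For the second, consider a sequence of pairs $(x,z)$. If $Tz\to\infty$, use the central limit theorem and
$z\le B$. If $Tz$ is bounded, Chebyshev's inequality bounds the probability by $z/(Bv^2)\to0$.

By reflection we may take $g$ increasing. We may also take $x\in[0,B]$, since the error vanishes for $x<0$
and for $x>B$ it is at most the error at $B$. Let $t=F(x)$ and $\phi=\lceil mt\rceil-mt$. Let $U$ be the
number of groups $j>\lceil mt\rceil$ with $\bar\rho_j/T\le x$. Then
\[
m\big(\tilde F_m(x)-F(x)\big)\le\phi+U .
\]
By (\ref{cone}), group $j=\lceil mt\rceil+i$ has $z_j\ge x+(\phi+i-1/2)/(m\tau)$. So $U$ is a sum of
independent indicators, of which the $i$-th has mean at most $\pi_T(v_i)$, where
\begin{equation}\label{vi}
v_i=\frac{\phi+i-1/2}{K},\qquad\frac12\sum_{i=1}^lv_i^2=\frac{J(l+\phi)}{K^2}.
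\end{equation}

For an integer $l\ge1$, Markov's inequality for $e^{\theta U}$ with $\theta=v_l^2/2$ gives
\begin{align*}
P(U\ge l)&\le e^{-\theta l}\prod_{i\ge1}\big(1+e^{\theta-v_i^2/2}\big)\\
&=\exp\Big(-\frac12\sum_{i=1}^lv_i^2\Big)\prod_{i\ge1}\big(1+e^{-|v_i^2-v_l^2|/2}\big).
\end{align*}
Since $|v_i^2-v_l^2|\ge(i-l)^2/K^2$, the last product is at most $\exp(1+\sqrt{2\pi}K)$. If $y>\phi$ we take
$l=\lceil y-\phi\rceil$, and if $y\le\phi$ we have $J(y)=0$. In both cases
\begin{equation}\label{oneJ}
P(\phi+U\ge y)\le\exp\big(1+3K-J(y)/K^2\big).
\end{equation}

Next fix $\theta>0$. Bound the first indicator by one and compare the remaining sum with an integral. This
gives
\begin{equation}\label{oneL}
\log\ex e^{\theta(\phi+U)}\le2\theta+K\int_0^\infty\log\big(1+(e^\theta-1)\pi_T(v)\big)\,dv .
\end{equation}
If $K\to\infty$ and $T\to\infty$, the right hand side is at most $K\Lambda(\theta)+o(K)$, by (\ref{pi}) and
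Fatou's lemma.

In the other direction $m(F(x)-\tilde F_m(x))\le\phi'+U'$, where $\phi'=mt-\lfloor mt\rfloor$ and $U'$ counts
the groups $j\le\lfloor mt\rfloor$ with $\bar\rho_j/T>x$. By the second half of (\ref{cone}), the bounds
(\ref{oneJ}) and (\ref{oneL}) hold for $\phi'+U'$ as well. Each of the two one-sided events for
$\tilde F_m(x)-F(x)$ is monotone in the counts. Lemma \ref{lem:pois} now gives (\ref{upJ}) and (\ref{upL}).

\subsection{Proof of Lemma \ref{lem:stairs}}

Let $d=\lceil mH\rceil$, and put $j_b=m-bd$ and $t_b=(j_b-\phi)/m$. The number $\eta=(Qd+1)/m$ tends to
zero. Define
\[
u(t)=D-H\cdot\#\{b:t_b>t\},\qquad 1-\eta\le t\le1 .
\]
On $[0,1-\eta)$ let $u$ be the constant for which $\int_0^1u=\bar u$. This constant tends to
$\bar u\in(0,D)$, and $QH\to0$. So for $n$ large $g(t)=t/\tau+u(t)$ belongs to $\G^*$. Put $x_b=g(t_b)$.
Then $F(x_b)=t_b$, and $x_b\to B$ uniformly in $b$.

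Let $V_b$ be the number of groups $j\le j_b$ with $\bar\rho_j/T>x_b$. Let $U_b$ be the number of groups
$j_b+i$, $1\le i<d$, with $\bar\rho_{j_b+i}/T\le x_b$. Then $m\tilde F_m(x_b)\ge j_b-V_b+U_b$, which is
(\ref{stairs}). The $U_b$ involve disjoint sets of groups and are therefore independent.

A fraction $1-\phi\ge\eps$ of group $j_b$ lies to the left of the jump at $t_b$. Hence, for $n$ large,
\[
z_{j_b}\le x_b-\eps H+\frac1{m\tau}\le x_b-\frac{\eps H}2,\qquad z_{j_b-i}\le z_{j_b}-\frac i{m\tau}.
\]
By (\ref{pi}),
\[
\ex V_b\le\exp\Big(-\frac{\eps^2TH^2}{8B}\Big)\sum_{i\ge0}e^{-i^2/(2K^2)},
\]
and the sum is at most $1+2K$. This proves (a).

The groups counted by $U_b$ contain no jump of $g$. With $v_i$ as in (\ref{vi}) we therefore have
\[
z_{j_b+i}=x_b+v_i(B/T)^{1/2},\qquad1\le i<d .
\]
Let $B/2\le x<z$ and $w=(z-x)(T/x)^{1/2}$. The likelihood ratio of the Poisson$(Tz)$ law with respect to the
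Poisson$(Tx)$ law at a point $y$ equals
\[
\exp\big(-T\kappa(x,z)+(y-Tx)\log(z/x)\big).
\]
The integral in (\ref{kappa}) shows that $T\kappa(x,z)\le w^2/2$. So on $[Tx-\sqrt{Tx},\,Tx]$ the ratio is at
least $e^{-w^2/2-w}$. For $T$ large this interval has Poisson$(Tx)$ probability at least $1/4$. Hence, with
$w_i=v_i(B/x_b)^{1/2}$,
\[
P(U_b\ge l)\ge\prod_{i=1}^lP\big(\bar\rho_{j_b+i}/T\le x_b\big)\ge4^{-l}
\exp\Big(-\frac12\sum_{i=1}^lw_i^2-\sum_{i=1}^lw_i\Big).
\]
Put $S=\frac12\sum_{i\le l}w_i^2=(B/x_b)J(l+\phi)/K^2$. The Cauchy--Schwarz inequality gives (b).

For (c) take any sequence of indices $b$. Let $q_i=P(\bar\rho_{j_b+i}/T\le x_b)$ for $1\le i<d$, and
$q_i=0$ for $i\ge d$. Then
\[
\frac1K\log\ex e^{\theta U_b}=\int_0^\infty\log\big(1+(e^\theta-1)q_{\lceil Kv\rceil}\big)\,dv .
\]
We have $d/K\ge H/\sigma\to\infty$, $x_b\to B$ and $T\to\infty$. So $q_{\lceil Kv\rceil}\to\bar\Phi(v)$ for
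every $v>0$, by the central limit theorem. The integrand is at most $e^{|\theta|}q_{\lceil Kv\rceil}$ in
absolute value, and $q_i\le e^{-v_i^2/2}$. Dominated convergence proves (c).

\subsection{Proof of Lemma \ref{lem:gamma}}

Write $h(\theta)=(3/\theta)(\Lambda(\theta)/2)^{2/3}$. We use the inequality of P\'olya (1949),
\[
4\Phi(v)\bar\Phi(v)\ge e^{-2v^2/\pi}.
\]
Together with the inequality of the arithmetic and geometric means it gives
\[
\log\big(\Phi(v)+e^\theta\bar\Phi(v)\big)\ge\frac\theta2+\frac12\log\big(4\Phi(v)\bar\Phi(v)\big)
\ge\frac\theta2-\frac{v^2}\pi .
\]
For $\theta>0$ the left hand side is also nonnegative. Integration over $0\le v\le(\pi\theta/2)^{1/2}$
yields $\Lambda(\theta)\ge\frac13(\pi/2)^{1/2}\theta^{3/2}$, that is, $h(\theta)\ge(3\pi/8)^{1/3}$.

From $\int_v^\infty\bar\Phi=\Phi'(v)-v\bar\Phi(v)$ one finds that the integrals of $\bar\Phi$ over $[0,1]$,
$[1,2]$ and $[2,\infty)$ are at most $0.3157$, $0.0749$ and $0.0085$. Use Jensen's inequality on the first
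two intervals and $\log(1+y)\le y$ on the third. This gives
\[
\Lambda(\log6)\le\log2.5785+\log1.3745+0.0425<1.31,
\]
and hence $h(\log6)<3\,(0.655)^{2/3}/\log6<1.27$.

Finally, $h$ is continuous, and $h(\theta)\to\infty$ as $\theta\downarrow0$ because $\Lambda'(0)>0$. As
$\theta\to\infty$,
\[
\Lambda(\theta)\ge\int_0^{\sqrt{2\theta}}\big(\theta+\log\bar\Phi(v)\big)\,dv\sim\frac{2\sqrt2}3\,\theta^{3/2},
\]
so $\liminf h(\theta)\ge6^{1/3}>1.27$. The infimum is therefore attained.

\subsection{Proof of Remark \ref{divide}}

Generate the cell counts from a sample of size $n$ from $g$. Let $\hat F_m$ be based on the numbers of
sample points in the intervals $((j-1)/m,j/m]$, and let $\hat F_m'$ be based on the rounded cell limits.
Corresponding group counts differ by at most the largest cell count. Under (\ref{cond}), and because
$g\le B$, Chernoff's bound shows that for a suitable constant $C$ this count is at most $C\log n$, except
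with probability $n^{-2}$. With $\eps_n=Cm(\log n)/n$ we then have, for all $x$,
\[
\hat F_m(x-\eps_n)\le\hat F_m'(x)\le\hat F_m(x+\eps_n),
\]
and the same with the two estimators interchanged. So their uniform errors differ by at most $\tau\eps_n$.
The two risks differ by at most $\tau\eps_n+1/n$, which is $o(\psi)$ for $m=n^{1/3+o(1)}$.

\vspace{1cm}

\noindent{\bf\Large References}

\begin{description}

\item Anevski, D. and A.-L. Foug\`eres (2019) {\it Limit properties of the monotone rearrangement for
density and regression function estimation}, Bernoulli, 25, 549--583.

\item Dembo, A. and O. Zeitouni (1998) {\it Large Deviations Techniques and Applications}, second edition,
Springer, New York.

\item Dette, H., M. Kroll and S. Volgushev (2026) {\it Limiting properties of monotone rearrangements of
estimators when the truth is flat}, arXiv:2608.25811.

\item Donoho, D.L. (1994) {\it Asymptotic minimax risk for sup-norm loss: solution via optimal recovery},
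Probab. Theory Related Fields, 99, 145--170.

\item D\"umbgen, L. (2003) {\it Optimal confidence bands for shape-restricted curves}, Bernoulli, 9,
423--449.

\item Durot, C., V.N. Kulikov and H.P. Lopuha\"a (2012) {\it The limit distribution of the
$L_\infty$-error of Grenander-type estimators}, Ann. Statist., 40, 1578--1608.

\item van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2003) {\it Estimating the structural distribution
function of cell probabilities}, Austrian J. Statist., 32, 85--98; arXiv:math/0210425.

\item van Es, B. and S. Kolios (2002) {\it Estimating a structural distribution function by grouping},
arXiv:math/0203080.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000) {\it Consistent estimation of the structural
distribution function}, Scand. J. Statist., 27, 733--746.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2020) {\it Optimal rate estimation of the mixing distribution
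in Poisson mixture models via Laplace inversion}, Trans. A. Razmadze Math. Inst., 174, 175--188.

\item Korostelev, A.P. (1993) {\it An asymptotically minimax regression estimator in the uniform norm up to
an exact constant}, Theory Probab. Appl., 38, 737--743.

\item Korostelev, A.P. and M. Nussbaum (1999) {\it The asymptotic minimax constant for sup-norm loss in
nonparametric density estimation}, Bernoulli, 5, 1099--1118.

\item Lorentz, G.G. (1953) {\it Bernstein Polynomials}, University of Toronto Press, Toronto.

\item Mitzenmacher, M. and E. Upfal (2005) {\it Probability and Computing}, Cambridge University Press,
Cambridge.

\item P\'olya, G. (1949) {\it Remarks on computing the probability integral in one and two dimensions},
Proc. First Berkeley Symp. Math. Statist. Probab., 63--78.

\end{description}
\end{document}
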